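\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}

\title{Extracting a Rosenblatt process from rougher fractional noise:\\ wavelet variations and the exact order of the optimal error}
\author{Claude}
\date{Autonomous unpublished manuscript}
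\maketitle

\begin{abstract}
We observe $N$ equidistant values on $[0,1]$ of the sum of a Rosenblatt process of index $H$ and an independent fractional Brownian motion of index $K\le H$, the parameters being known. We prove that the smallest mean square error for the Rosenblatt part at time $1$ has exact order $N^{-(4K-2H-1)}$ if $K>(2H+1)/4$, order $1/\log N$ at equality, and order $1$ below. Wavelet variations attain the first two rates, although no linear estimator is consistent. For $K\le H$ we also find the exact order for every Hermite process of even order. For continuous observation, every order $q\ge2$ and every $K\in(0,1)$, we find the threshold below which no nonconstant function of the Hermite path can be recovered exactly, and from which the whole path can be.
\end{abstract}

\section{Introduction}

A process is $H$-self-similar when dilating time by a factor $c$ has the same effect on its law as multiplying it by $c^H$. The Hermite processes, which arise in the noncentral limit theorems of \cite{DM} and \cite{Taq}, are basic examples with stationary increments. The Hermite process of order $q$ belongs to the $q$th Wiener chaos. Order one gives the fractional Brownian motion (fBm) and order two gives the Rosenblatt process. For a given $H\in(1/2,1)$ all of them have the same covariance, up to a factor.

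Bardet and Tudor \cite{BT} compared the first two through their wavelet variation, the centered empirical variance of $n$ normalized wavelet coefficients at one scale. With two vanishing moments, the variation of a fBm has Gaussian fluctuations of size $n^{-1/2}$. The variation of a Rosenblatt process has fluctuations of size $n^{H-1}$, however many moments vanish, and its limit is a Rosenblatt variable of the same index. This is a drawback for the estimation of $H$. But it also suggests that the sizes of the fine coefficients carry a copy of the path, which Gaussian noise may fail to erase. We therefore ask: {\it if the two processes are superposed, how accurately can the Rosenblatt part be extracted, and can any statistic do better than the wavelet variation?}

Let $Z$ be a Hermite process of order $q\ge2$ and index $H\in(1/2,1)$, let $B$ be an independent fBm of index $K\in(0,1)$, and put
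\begin{equation}\label{model}
X_t=Z_t+\sigma B_t\quad(0\le t\le1),\qquad
\mathcal E_N=\E\big|Z_1-\E[Z_1\mid X_{1/N},X_{2/N},\ldots,X_1]\big|^2 .
\end{equation}
The parameters $q,H,K$ and $\sigma>0$ are fixed and known. The answer depends on the position of $K$ with respect to
\begin{equation}\label{Kstar}
K_*=\begin{cases}(16H-1)/18&\text{if } q=3\text{ and }H<5/8,\\[2pt]
H+(1-H)/q-1/4&\text{otherwise.}\end{cases}
\end{equation}
One always has $K_*<H$, and $K_*=(2H+1)/4$ for the Rosenblatt process. Our main result, Theorem \ref{rates}, states that for even $q$ and $K\le H$,
\begin{equation}\label{main}
\mathcal E_N\asymp\begin{cases}
1&\text{if }K<K_*,\\
(\log N)^{-\frac{2H-1}{4(H-K_*)}}&\text{if }K=K_*,\\
N^{-(2H-1)\frac{K-K_*}{H-K_*}}&\text{if }K_*<K\le H.
\end{cases}
\end{equation}
For $q=2$ the last two rates are $1/\log N$ and $N^{-(4K-2H-1)}$. The wavelet variation attains them, after averaging over octaves in the critical case. Thus it is optimal up to a constant among all estimators, even when the coefficients that it uses are dominated by the noise. For even $q\ge4$ the optimal order is attained by a polynomial in local wavelet variations.

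For continuous observation we treat every $q\ge2$ and every $K\in(0,1)$ (Theorem \ref{dichotomy}). If $K\ge K_*$, the path of $X$ determines that of $Z$. If $K<K_*$, it determines no nonconstant function of $Z$. The exceptional line in (\ref{Kstar}) appears because, for $q=3$ and $H<5/8$, the cubes of the coefficients resist the noise better than their squares.

Let us describe the closest earlier work. Without noise, Tudor and Viens \cite{TV} proved that the normalized quadratic variation of a Rosenblatt process converges in $L^2$ to its value at time $1$. Higher orders are treated in \cite{CTV}, and \cite{CKM} uses this kind of reproduction to identify a drift on a bounded interval. Clausel, Roueff, Taqqu and Tudor \cite[Theorem 5]{CRTT} determined which summand dominates the quadratic variation of a sum of two independent Hermite processes of consecutive orders. For orders one and two, and mesh $1/N$, their boundary is the line $K=(2H+1)/4$. So the possibility of recovery for $q=2$ and $K_*<K<3/4$ is essentially contained in \cite{CRTT} and \cite{TV}. Their theorem concerns one statistic and does not exclude better ones. Equivalence of laws for sums of fBms is settled in \cite{Ch} and \cite{vZ}, and exact recovery from Gaussian white noise is studied in general terms in \cite{LPP}. We know of no earlier determination of the order of $\mathcal E_N$.

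The main difficulty is the lower bound, since no tractable likelihood is available. Given a multiple integral $F$ of the noise that drives $Z$, we construct a variable $F^\sharp$ which has the same conditional expectation as $F$ given $X$, but is orthogonal to every function of that noise. The Cauchy--Schwarz inequality applied to $F-F^\sharp$ then bounds the risk of every estimator, as in \cite{WW}. We obtain $F^\sharp$ by integrating by parts infinitely many times, each time at higher frequencies. Three devices are borrowed from other fields: frequency cutoffs that grow along a chaos expansion \cite{GP}, power counting scale by scale \cite{Riv}, and slowly varying frequency envelopes \cite{Tao}.

Some questions remain open. We do not determine the order of $\mathcal E_N$ when $K>H$, or when $q$ is odd and $K\ge K_*$. Nor do we identify the constants in (\ref{main}).

Section \ref{Prel} collects notation and two lemmas on sums of local functionals. Section \ref{Wav} studies the wavelet variation of the mixed process. Section \ref{Chaos} constructs $F^\sharp$. The two theorems are stated and proved in Section \ref{Appl}.

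\section{Preliminaries}\label{Prel}

\subsection{Multiple integrals and Hermite processes}

We use the product and diagram formulas, hypercontractivity and Malliavin duality as presented in \cite{Jan}, \cite{Maj} and \cite{Nua}. All $\sigma$-fields are completed, and test functions are real step functions with compact support. We write $\hat\varphi(p)=\int e^{\ii pt}\varphi(t)dt$ and $\langle p\rangle=\max(1,|p|)$, and $\Sigma\bp$ is the sum of the coordinates of a vector $\bp$. Put
$$
\alpha=\frac{2(1-H)}q,\qquad\beta=2(H-K),\qquad\beta_*=2(H-K_*).
$$
Then $0<q\alpha<1$ and $1-2K=q\alpha+\beta-1$. Moreover $\beta_*=1/2-\alpha$, unless $q=3$ and $\alpha>1/4$, in which case $\beta_*=(1-\alpha)/3$.

Let $\mu(dp)=c_\alpha|p|^{\alpha-1}dp$ be the spectral measure of the covariance $|t|^{-\alpha}$. Let $I_n$ be the multiple Wiener--It\^o integral with respect to a Gaussian spectral measure with control $\mu$, independent of $B$, and let $\mathcal F_\xi$ be the $\sigma$-field generated by this random measure. We extend $I_n$ by complex linearity to $L^2(\mu^n)$, so that $\E|I_n(f)|^2\le n!\|f\|^2$, with equality for symmetric $f$. For $1\le m\le q$ define
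$$
Z^{(m)}(\varphi)=I_m\big(\hat\varphi(\Sigma\bp)\big),\qquad Z^{(m)}_t=Z^{(m)}(1_{[0,t]}),\qquad Z^{(0)}(\varphi)=\textstyle\int\varphi .
$$
Then $Z^{(m)}$ is a Hermite process of order $m$ and index $1-m\alpha/2$. We take $Z=Z^{(q)}$ in (\ref{model}); its normalization can be absorbed in $\sigma$. We also write $\xi(\varphi)=Z^{(1)}(\varphi)$. If $\varphi$ is supported in $[0,L]$, then
\begin{equation}\label{wick}
Z^{(m)}(\varphi)=\lim_{h\to0}\int_0^{L-h}\varphi(t)\,{:}\,\xi(h^{-1}1_{[t,t+h]})^m{:}\,dt\quad\text{in }L^2,
\end{equation}
where the colons denote the Wick product.

The processes $Z^{(1)},\ldots,Z^{(q)},B$ are jointly self-similar. Hence, for any $T>0$, observing $X$ on $[0,1]$ amounts to observing
\begin{equation}\label{scale}
Y=Z+sB\ \text{ on }[0,T],\qquad s=\sigma T^{\beta/2}.
\end{equation}
This change of scale turns $Z_1$ into $T^{-H}Z_T$ and divides frequencies by $T$.

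Recall that $\E B(\varphi)^2=c_K\int|\hat\varphi(p)|^2|p|^{1-2K}dp$. If $\varphi$ is supported in $[0,L]$, then
\begin{equation}\label{dual}
\Big|\int\varphi g\Big|\le C_L\|g\|_{C^1[-1,L+1]}\,\|B(\varphi)\|_2 .
\end{equation}
Indeed, let $\chi$ be a smooth cutoff equal to $1$ on $[0,L]$ and supported in $[-1,L+1]$. Since $|2K-1|<1$, we have $\int|\widehat{\chi g}|^2|p|^{2K-1}dp\le C\|g\|_{C^1}^2$, and (\ref{dual}) follows from Parseval's formula. The same bound holds with $\xi$ or $Z$ in place of $B$.

\subsection{Sums of local functionals}

Let $\mathcal H_L$ be the closed Gaussian space spanned by the variables $\xi(\varphi)$ and $B(\varphi')$, where $\varphi,\varphi'$ are supported in $[0,L]$ and $\int\varphi'=0$. A {\it local functional} of range $L$ and degree $d$ is a real variable $F$ in the sum of the chaoses of order at most $d$ over $\mathcal H_L$. We denote its kernels by $F_m$, and its translate by $i$ units of time by $\vartheta_iF$.

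By (\ref{dual}), the formula $\ell(\xi(\varphi)+B(\varphi'))=\int\varphi$ defines a bounded linear form on $\mathcal H_L$. Thus replacing $\xi(\varphi)$ by $\xi(\varphi)+x\int\varphi$ is a Cameron--Martin shift. Let $F^x$ be the shifted functional and put
$$
P_F(x)=\E F^x=\sum_{m=0}^d\ell^{\otimes m}(F_m)\,x^m .
$$
The shift commutes with products, and $\|F^x\|_2\le C\|F\|_2$ for $|x|\le1$. From (\ref{wick}),
\begin{equation}\label{binom}
Z^{(m)}(\varphi)^x=\sum_{k=0}^m\binom mk x^kZ^{(m-k)}(\varphi).
\end{equation}
Below, $O(x^k)$ stands for a polynomial divisible by $x^k$. The first lemma is a uniform version of the reduction principle of \cite{DM} and \cite{Taq}.

\begin{lemma}\label{reduction}
Let $F$ be a local functional of range $L$ and degree $d$ with $P_F(x)=O(x^k)$, where $k\ge1$. Then
$$
\E\Big|\sum_{i=0}^{n-1}\vartheta_iF\Big|^2\le C\,\|F\|_2^2\;n\sum_{r=1}^nr^{-k\alpha},
$$
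with $C$ depending only on $L,d,\alpha,K$. In particular, the bound is $Cn\|F\|_2^2$ if $k\alpha>1$ or if $P_F=0$.
\end{lemma}
\pf Consider the bilinear form $\Gamma_r(V,V')=\E[V\vartheta_rV']$ on $\mathcal H_L$. For $r\ge2L+4$ it has kernel $|r+t-u|^{-\alpha}$ on the part generated by $\xi$, and kernel $K(2K-1)|r+t-u|^{2K-2}$ on the part generated by $B$. Subtract from each kernel its value at $t=u$. This has no effect on the second part, whose test functions have integral zero. Applying (\ref{dual}) in both variables gives, in operator norm,
\begin{equation}\label{Gamma}
\Gamma_r=r^{-\alpha}\,\ell\otimes\ell+O(r^{-1-\eta}),\qquad\eta=\min(\alpha,2-2K)>0 .
\end{equation}
Since $\E F=P_F(0)=0$, we obtain
$$
\E[F\vartheta_rF]=\sum_{m=1}^dm!\,\Gamma_r^{\otimes m}(F_m,F_m)
=\sum_{m=k}^dm!\,\ell^{\otimes m}(F_m)^2\,r^{-m\alpha}+O(r^{-1-\eta})\|F\|_2^2 .
$$
It remains to sum over $r$, using the Cauchy--Schwarz inequality for $r<2L+4$. \qed

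The second lemma builds estimators of all the even Hermite processes from one local statistic of bounded variance.

\begin{lemma}\label{poly}
Let $U$ be a local functional of range $1$ and degree $2q$, invariant under $\xi\mapsto-\xi$, with $\|U\|_2\le A$ and $P_U(x)=x^2+O(x^4)$. Let $m\in[2,q]$ be even and $T\ge1$. There is a polynomial $\widehat Z$ in the variables $\vartheta_iU$, $0\le i\le T-1$, such that
$$
\E|\widehat Z-Z^{(m)}_T|^2\le CT,
$$
with $C$ depending only on $A,q,\alpha,K$.
\end{lemma}
\pf Fix an integer $r_0\ge1/(2\alpha)$. For an integer $L$ and $0\le r\le r_0$, put $F^{(r)}=\prod_{j=0}^{r-1}\vartheta_{jL}U$. The polynomials $P_{F^{(r)}}$ are even and have bounded degree.

Apply the diagram formula to $P_{F^{(r)}}(x)=\E\prod_j\vartheta_{jL}U^x$. The diagram without edges gives $P_U(x)^r$. Each other diagram is a complete contraction of kernels of $U^x$, in which every edge joins two different factors through one of the forms $\Gamma_{jL}$ on $\mathcal H_1$, $j\ge1$. By (\ref{Gamma}) and the Cauchy--Schwarz inequality,
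$$
\sup_{|x|\le1}|P_{F^{(r)}}(x)-P_U(x)^r|\le CL^{-\alpha}.
$$
So the matrix of the coefficients of $1,x^2,\ldots,x^{2r_0}$ in the polynomials $P_{F^{(r)}}$ is within $CL^{-\alpha}$ of a triangular matrix with unit diagonal and bounded entries. Fix $L$, depending only on $A,q,\alpha,K$, so large that it has a bounded inverse. Some combination $F$ of the $F^{(r)}$, with bounded coefficients, then satisfies $P_F(x)=x^m+O(x^{2r_0+2})$. By hypercontractivity, $\|F\|_2\le C$.

Let $n=\max(0,\lfloor T\rfloor-r_0L)$ and $\widehat Z=\sum_{i=0}^{n-1}\vartheta_iF$. By (\ref{binom}), Lemma \ref{reduction} applies to $F-Z^{(m)}_1$ with $k=2r_0+2>1/\alpha$. It gives $\E|\widehat Z-Z^{(m)}_n|^2\le Cn$. Finally $\E|Z^{(m)}_T-Z^{(m)}_n|^2\le C$. \qed

\section{The wavelet variation of the mixed process}\label{Wav}

\subsection{Signal and noise at one scale}

Let $Y=Z+sB$ with $s>0$. Let $\Psi\ne0$ be a test function supported in $[0,1]$ with $\int\Psi=0$. For $n\ge1$ and $0\le i<n$ put $\Psi_{n,i}(t)=\Psi(nt-i)$ and
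$$
z_{n,i}=n^HZ(\Psi_{n,i}),\qquad b_{n,i}=n^KB(\Psi_{n,i}),\qquad y_{n,i}=n^HY(\Psi_{n,i})=z_{n,i}+sn^{\beta/2}b_{n,i}.
$$
These are the coefficients of the paths for the mother wavelet $-\Psi'$, a measure with two vanishing moments. Unless we say otherwise, $\Psi$ is the Haar function, and then
$$
y_{n,i}=n^H\big(2Y_{(i+1/2)/n}-Y_{i/n}-Y_{(i+1)/n}\big).
$$
With $v=q^2\,\E Z^{(q-1)}(\Psi)^2>0$, define the normalized wavelet variation and its average over octaves by
$$
U_n=\frac{n^{\alpha-1}}v\sum_{i=0}^{n-1}\big(y_{n,i}^2-\E y_{n,i}^2\big),\qquad \overline U_J=\frac1{J+1}\sum_{j=0}^JU_{2^j}.
$$
For $k=2,3$ put $W^{(k)}_n=n^{-1/2}\sum_{i=0}^{n-1}{:}\,b_{n,i}^k{:}$.

\begin{prop}\label{var}
We have $P_{U_n}(x)=x^2+O(x^4)$. There are $C,\eta>0$, independent of $n$ and $s$, such that
\begin{equation}\label{Un}
\big\|U_n-Z^{(2)}_1-v^{-1}s^2n^{\beta+\alpha-1/2}W^{(2)}_n\big\|_2\le C\big(n^{-\eta}+s\,n^{\beta/2+\alpha-1/2}\big).
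\end{equation}
If $q=2$ one can take $\eta=1/2-\alpha$. Moreover, for $k=2,3$ and any numbers $|\lambda_j|\le1$,
\begin{equation}\label{octaves}
\Big\|\frac1{J+1}\sum_{j=0}^J\lambda_jW^{(k)}_{2^j}\Big\|_2\le\frac C{\sqrt{J+1}}.
\end{equation}
\end{prop}
\pf By (\ref{binom}), self-similarity and the orthogonality of the chaoses,
$$
\E(z_{n,i}^x)^2=\sum_{k=0}^{q-1}\binom qk^2x^{2k}n^{-k\alpha}\,\E Z^{(q-k)}(\Psi)^2 .
$$
This gives the first assertion. Write $z=z_{1,0}$ and $b=b_{1,0}$. The same formula shows that $F=z^2-\E z^2-vZ_1^{(2)}$ satisfies $P_F=O(x^4)$, and that $P_F=0$ if $q=2$. Also $P_{zb}=0$. By self-similarity, the variable on the left of (\ref{Un}) has the law of
$$
v^{-1}n^{\alpha-1}\sum_{i=0}^{n-1}\vartheta_i\big(F+2sn^{\beta/2}zb\big).
$$
Lemma \ref{reduction} bounds its second moment by $Cn^{2\alpha-1}(\sum_{r\le n}r^{-4\alpha}+s^2n^\beta)$, and the sum can be replaced by $1$ if $q=2$. As $0<\alpha<1/2$, this proves (\ref{Un}).

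By (\ref{Gamma}), the stationary sequence $(b_{n,i})_i$ has summable covariances, which do not depend on $n$. Hence $\sum_i\Cov(b_{n,i},V)^2\le C\E V^2$ for every $V\in L^2$. For $n'\le n$ we deduce
$$
|\Cov(W_n^{(k)},W_{n'}^{(k)})|\le\frac{k!}{\sqrt{nn'}}\sum_{i'<n'}\sum_{i<n}|\Cov(b_{n,i},b_{n',i'})|^k\le C\sqrt{n'/n},
$$
and (\ref{octaves}) follows. \qed

\subsection{Reconstruction of the path}

\begin{prop}\label{recover}
If $K\ge K_*$, then $(Z_t)_{0\le t\le1}$ is measurable with respect to $(X_t)_{0\le t\le1}$.
\end{prop}
\pf Take $s=\sigma$. Call a process on $[0,1]$ observable if it is measurable with respect to $X$. At each step we construct only the value at time $1$. Since $\sigma$ is arbitrary, the same construction rescaled to $[0,t]$ gives the value at time $t$.

Assume first that $\beta\le1/2-\alpha$. By Proposition \ref{var}, $\overline U_J\to Z_1^{(2)}$ in $L^2$, so $Z^{(2)}$ is observable. Apply Lemma \ref{poly} with $U=Z^{(2)}_1$ and rescale $[0,T]$ to $[0,1]$. For even $m\le q$, this approximates $Z_1^{(m)}$ by observable variables with mean square error $CT^{m\alpha-1}\to0$. This settles the case of even $q$.

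If $q$ is odd, we now know that $Z^{(q-1)}$ is observable. Put $z'_{n,i}=n^{1-(q-1)\alpha/2}Z^{(q-1)}(\Psi_{n,i})$ and $z'=z'_{1,0}$. By (\ref{binom}), $P_{zz'}(x)=(v/q)x+O(x^3)$, while $P_{bz'}=0$. Lemma \ref{reduction} gives
$$
\E\Big|n^{\alpha/2-1}\sum_{i<n}y_{n,i}z'_{n,i}-\frac vqZ^{(1)}_1\Big|^2\le Cn^{\alpha-1}\Big(\sum_{r\le n}r^{-3\alpha}+n^\beta\Big)\longrightarrow0 .
$$
So $Z^{(1)}$ is observable, and by (\ref{wick}) so is $Z$.

It remains to treat $q=3$ and $0<\beta\le(1-\alpha)/3$. Now take $\Psi=h^{-1}1_{[0,h]}-1_{[0,1]}$. We have $P_{z^3}(x)=v'x+O(x^3)$ with $v'=9\,\E[Z(\Psi)^2Z^{(2)}(\Psi)]$. By self-similarity and H\"older's inequality, $h^{4\alpha}v'\to9\,\E[Z_1^2Z_1^{(2)}]$ as $h\to0$. The diagram formula shows that this limit is a positive multiple of
$$
\int_{[0,1]^3}|t_1-t_2|^{-2\alpha}|t_1-t_3|^{-\alpha}|t_2-t_3|^{-\alpha}dt_1dt_2dt_3 .
$$
So we can fix $h$ with $v'>0$. Writing $s_n=\sigma n^{\beta/2}$ and omitting the indices $n,i$, we have
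$$
y^3-3s_n^2\,\E[b^2]\,y=z^3+3s_nz^2b+3s_n^2z\,{:}\,b^2{:}+s_n^3\,{:}\,b^3{:}\,.
$$
Sum over $i<n$ and multiply by $n^{\alpha/2-1}$. The left side is observable. By Lemma \ref{reduction}, the first term on the right converges in $L^2$ to $v'Z^{(1)}_1$, and the next two have second moments $O(n^{\alpha+2\beta-1})\to0$. The last term is $\sigma^3n^{(\alpha+3\beta-1)/2}W_n^{(3)}$. By (\ref{octaves}), its average over $n=1,2,4,\ldots,2^J$ tends to zero. Again $Z^{(1)}$, and hence $Z$, is observable. \qed

\section{A chaos expansion across octaves}\label{Chaos}

\subsection{Assumptions on the noise}

Put $\Delta_0=[-1,1]$ and $\Delta_j=\{2^{j-1}<|p|\le2^j\}$ for $j\ge1$. For a vector $\bj$ of $n$ nonnegative integers let $\Delta_\bj=\Delta_{j_1}\times\cdots\times\Delta_{j_n}$. The {\it level} of a point $\bp\in\Delta_\bj$ is $\lev\bp=\max\bj$. The empty vector has level $0$. Note that $\mu(\Delta_j)\asymp2^{j\alpha}$.

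Call a pair $(\beta_0,\gamma)$ {\it admissible} if
\begin{equation}\label{adm}
0<\gamma\le\alpha,\qquad2\beta_0+\alpha+\gamma=1,\qquad\text{and }\gamma<\beta_0\text{ when $q$ is odd}.
\end{equation}
Fix such a pair. Then $0<\beta_0<1/2$, so that $\zeta=1-q\alpha-\beta_0>-1/2$. Choose $\nu>2$ with $\nu\zeta>-1$, and $\delta\in(0,\gamma]$ with $3\delta\le\beta_0-\gamma1_{\{q\text{ odd}\}}$. Let $\eps>0$ be any number such that
$$
9\eps\le\delta,\qquad\nu(\zeta-\eps)>-1,\qquad1/\nu+2\eps\le1/2 .
$$
Consider a sequence $(\tau_j)_{j\ge0}$ and a constant $A$ satisfying
\begin{equation}\label{tau}
\tau_0\ge1,\qquad2^{-\eps}\le\tau_{j+1}/\tau_j\le2^\eps,\qquad\sum_{j\ge0}\tau_j^2\le A.
\end{equation}
Let $w$ be the function equal to $w_j=2^{j\zeta}\tau_j$ on $\Delta_j$.

Let $\mathcal V$ be a vector space of test functions with a finite or countable algebraic basis. Let $G$ be a centered Gaussian linear process on $\mathcal V$, independent of $\mathcal F_\xi$. We assume that it is strong enough, in the sense that
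\begin{equation}\label{noise}
\int\frac{|\hat\varphi(p)|^2}{w(p)}\,dp\le A\,\E G(\varphi)^2\qquad(\varphi\in\mathcal V).
\end{equation}
The Gram--Schmidt procedure provides an algebraic basis $(e_r)$ of $\mathcal V$ for which the $G(e_r)$ are orthonormal. Let $\mathcal Y$ be the $\sigma$-field generated by the variables $Z(\varphi)+G(\varphi)$, $\varphi\in\mathcal V$. In this section, constants depend on $\tau$, $\mathcal V$ and $G$ only through $A$ and $\eps$.

\subsection{Integration by parts in the highest frequency}

For a symmetric $f\in L^2(\mu^n)$, $n\ge1$, let $f^\circ$ be $f$ multiplied by the indicator that the first variable has the largest modulus. For $1\le a\le n\wedge q$ define
$$
\mathcal C_a^\varphi f(\by,\bz)=\int_{\R^a}f^\circ(\bx,\by)\,\hat\varphi(\Sigma\bz-\Sigma\bx)\,\mu^a(d\bx),\qquad\by\in\R^{n-a},\ \bz\in\R^{q-a}.
$$
With $\operatorname{Sym}$ denoting symmetrization, put
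$$
\mathcal C^\varphi f=\sum_{a=1}^{n\wedge q}c_{n,a}\operatorname{Sym}(\mathcal C^\varphi_af),\qquad c_{n,a}=nq\,(a-1)!\binom{n-1}{a-1}\binom{q-1}{a-1}\le Cn^q.
$$
This is a finite family of kernels of different orders. We extend $\mathcal C^\varphi$ to such families by linearity, and write $I(\cdot)$ for the sum of the multiple integrals of a family.

\begin{lemma}\label{ibp}
We have $\E[I_n(f)e^{\ii Z(\varphi)}]=\ii\,\E[I(\mathcal C^\varphi f)e^{\ii Z(\varphi)}]$. If $f$ is supported in $\{\lev\ge k\}$, where $k\ge1$, then $\|\mathcal C_a^\varphi f\|^2\le C_\varphi2^{-k(1-q\alpha)}\|f\|^2$.
\end{lemma}
\pf Since $n\operatorname{Sym}f^\circ=f$ almost everywhere, $I_n(f)$ is the Skorokhod integral of $u(x)=nI_{n-1}(f^\circ(x,\cdot))$. By duality,
$$
\E[I_n(f)e^{\ii Z(\varphi)}]=\ii q\,\E\Big[e^{\ii Z(\varphi)}\int u(x)\,I_{q-1}\big(\hat\varphi(\Sigma\bp-x)\big)\mu(dx)\Big].
$$
The product formula, with $a-1$ further contractions, gives the identity.

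By the Cauchy--Schwarz inequality, $\|\mathcal C_a^\varphi f\|^2\le\|f\|^2\int_{\lev\bp\ge k}|\hat\varphi(\Sigma\bp)|^2\mu^q(d\bp)$. On $\{\lev\bp=M\}$, integrate first in a coordinate belonging to $\Delta_M$. This bounds the integral over that set by $C\|\hat\varphi\|_{L^2(\R)}^22^{M(\alpha-1)}2^{M\alpha(q-1)}$. Sum over $M\ge k$. \qed

We also need to sum over the basis $(e_r)$. For a vector $\bi$ of nonnegative integers put
$$
n_h(\bi)=\#\{r:i_r\ge h\},\qquad\varrho(\bi)=\#\{h:1\le h\le\max\bi,\ n_h(\bi)\ne q-1\}.
$$
A vector of given length $a\le q$ and given maximum $m$ is determined, up to order, by the number of $h\in[1,m]$ at which $n_h$ takes each value other than $q-1$. Therefore
\begin{equation}\label{count}
\sum_{\bi:\ \max\bi=m}2^{-\eps\varrho(\bi)}\le C\qquad\text{uniformly in }m.
\end{equation}
For a nonnegative function $g$ on $\R^n$ define
$$
\mathcal M_ag(\by,\bz)=\sum_\bi2^{-i_1+\alpha\Sigma\bi+\eps\varrho(\bi)}\int_{\Delta_\bi}\omega(\bx,\bz)\,g(\bx,\by)\,\mu^a(d\bx),\qquad
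\omega(\bx,\bz)=w(\Sigma\bz-\Sigma\bx)\Big(\frac{2^{i_1}}{\langle\Sigma\bx\rangle}\Big)^\eps .
$$
The sum runs over the vectors $\bi$ of length $a$ with $i_1=\max\bi\ge\max(1,\lev\by)$.

\begin{lemma}\label{bessel}
If $f\in L^2(\mu^n)$ is symmetric and supported in $\{\lev\ge1\}$, then $\sum_r|\mathcal C^{e_r}_af|^2\le C\mathcal M_a(|f|^2)$ almost everywhere, with $C$ independent of $n$.
\end{lemma}
\pf Fix $\by,\bz$. Let $\Phi_\bi$ and $\Phi'_\bi$ be the densities of the images of $f^\circ(\cdot,\by)1_{\Delta_\bi}\mu^a$ and $|f(\cdot,\by)|^21_{\Delta_\bi}\mu^a$ under $\bx\mapsto\Sigma\bx$. Only the vectors $\bi$ in the definition of $\mathcal M_a$ give a nonzero $\Phi_\bi$. With $\Phi=\sum_\bi\Phi_\bi$, we have $\mathcal C_a^\varphi f(\by,\bz)=\int\hat\varphi(\Sigma\bz-\lambda)\Phi(\lambda)d\lambda$. Assumption (\ref{noise}) bounds the norm of this linear form in $\varphi$. Bessel's inequality, applied to its real and imaginary parts, gives
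\begin{equation}\label{bes}
\sum_r|\mathcal C^{e_r}_af(\by,\bz)|^2\le2A\int w(\Sigma\bz-\lambda)|\Phi(\lambda)|^2d\lambda .
\end{equation}
Since $i_1\ge1$, the image of $1_{\Delta_\bi}\mu^a$ has density at most $C2^{-i_1+\alpha\Sigma\bi}$. Hence $|\Phi_\bi|^2\le C2^{-i_1+\alpha\Sigma\bi}\Phi'_\bi$ by the Cauchy--Schwarz inequality. Moreover $\Phi_\bi(\lambda)=0$ unless $|\lambda|\le q2^{i_1}$. By (\ref{count}), the sum of $2^{-\eps\varrho(\bi)}(\langle\lambda\rangle2^{-i_1})^\eps$ over the $\bi$ satisfying this condition is bounded uniformly in $\lambda$. Another application of the Cauchy--Schwarz inequality yields
$$
|\Phi(\lambda)|^2\le C\sum_\bi2^{\eps\varrho(\bi)}\big(2^{i_1}/\langle\lambda\rangle\big)^\eps\,2^{-i_1+\alpha\Sigma\bi}\,\Phi'_\bi(\lambda).
$$
Insert this in (\ref{bes}). \qed

\subsection{A norm that contracts at high frequencies}

The next weight records how many variables lie above each octave, and in particular the parity of that number. Put $\theta(0)=0$ and, for $n\ge1$,
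$$
\theta(n)=\begin{cases}\beta_0+\gamma&\text{if }n-q\text{ is odd},\\ \beta_0+\delta&\text{if }n-q\text{ is even and }n<q,\\ \beta_0-\delta&\text{if }n-q\text{ is even and }n\ge q.\end{cases}
$$
Let $\Av_\bj$ denote the average over $\Delta_\bj$ with respect to $\mu^n$. For $g\ge0$ on $\R^n$ define
$$
\Theta(\bj)=\tau_{\max\bj}\,2^{-\sum_{h\ge1}\theta(n_h(\bj))},\qquad[g]_\bj=\mu^n(\Delta_\bj)\,(\Av_\bj g^2)^{1/2},\qquad\|g\|_*=\sum_\bj\Theta(\bj)[g]_\bj .
$$
For $n=0$ this means $\|g\|_*=\tau_0g$. The norm is invariant under permutations of the variables. Since $\theta\le1$ and $\tau_j\ge2^{-j}$,
\begin{equation}\label{low}
\int_{\lev\le k}g\,d\mu^n\le4^k\|g\|_* .
\end{equation}

\begin{lemma}\label{contract}
Let $g\ge0$ be supported in $\{\lev\ge k\}$, where $k\ge1$. Then, with $C$ independent of $n$ and $k$,
$$
\|\mathcal M_ag\|_*\le C\|g\|_*,\qquad\|1_{\{\lev\ge k\}}\mathcal M_ag\|_*\le C2^{-\eps k}\|g\|_* .
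$$
\end{lemma}
\pf Let $\bx\in\Delta_\bi$, $\by\in\Delta_\bj$ and $\bz\in\Delta_\bk$, with $\bi$ as in the definition of $\mathcal M_a$. The levels before and after the contraction are $m=i_1$ and $m'=\max(\bj,\bk)$. Put $u=m\wedge m'$ and $M=m\vee m'$. Since $\max\bj\le m$, we also have $M=\max(\bi,\bk)$.

\smallskip\noindent{\it Step 1: one block.} Under the normalized measure on $\Delta_\bi\times\Delta_\bk$, the variable $\Sigma\bz-\Sigma\bx$ has modulus at most $q2^M$ and density at most $C2^{-M}$. By (\ref{tau}) and $\nu(\zeta-\eps)>-1$,
$$
\Av_{\bi,\bk}\,w(\Sigma\bz-\Sigma\bx)^\nu\le C\sum_{h\le M+q}2^{h-M}w_h^\nu\le Cw_M^\nu .
$$
Likewise $\Av_\bi(2^m/\langle\Sigma\bx\rangle)^{1/2}\le C$. As $1/\nu+2\eps\le1/2$, H\"older's inequality gives $\Av_{\bi,\bk}\,\omega^2\le Cw_M^2$. Use the Cauchy--Schwarz inequality in $\bx$ and the triangle inequality in $\bi$. We obtain
$$
\Theta(\bj,\bk)[\mathcal M_ag]_{\bj,\bk}\le C\sum_\bi\kappa(\bi,\bj,\bk)\,\Theta(\bi,\bj)[g]_{\bi,\bj},\qquad
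\kappa=w_M2^{-m+\alpha(\Sigma\bi+\Sigma\bk)+\eps\varrho(\bi)}\,\frac{\Theta(\bj,\bk)}{\Theta(\bi,\bj)} .
$$
The constant does not depend on $n$, because $\mu^{n-a}(\Delta_\bj)$ appears on both sides. Both assertions will follow from
\begin{equation}\label{schur}
\sup_{\bi,\bj}\ \sum_\bk2^{\eps u}\kappa(\bi,\bj,\bk)\le C,
\end{equation}
since $u\ge k$ on the blocks that enter the second one.

\smallskip\noindent{\it Step 2: one octave.} For $1\le h\le M$ write $n'=n_h(\bi)$, $n^\circ=n_h(\bj)$, $n''=n_h(\bk)$ and $l=q-n'-n''\ge0$. Since $\Sigma\bi=\sum_{h\ge1}n_h(\bi)$,
$$
\kappa=\frac{\tau_M\tau_{m'}}{\tau_m}\,2^{\eps\varrho(\bi)+\sum_{h=1}^ME_h},\qquad
E_h=1_{\{h>m\}}-\beta_0-\alpha l+\theta(n'+n^\circ)-\theta(n''+n^\circ).
$$
There are three cases.
\begin{enumerate}
\item Let $h\le u$. Both arguments of $\theta$ are positive. The difference of the two values is at most $2\delta$ if $n'+n''$ is even, and at most $\gamma+\delta$ otherwise. For even $q$, the second alternative forces $l\ge1$, and $\gamma\le\alpha$ gives $E_h\le-\beta_0+2\delta$ in both alternatives. For odd $q$ we have $E_h\le-\beta_0+\gamma+2\delta$. In either case $E_h\le-\delta$.
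\item Let $m'<h\le m$. Then $n^\circ=n''=0$ and $E_h=\theta(q-l)-\beta_0-\alpha l$. This equals $-\delta$ if $l=0$, equals $\gamma-\alpha\le0$ if $l=1$, and is at most $\gamma-2\alpha\le-\delta$ if $l\ge2$.
\item Let $m<h\le m'$. Then $n'=n^\circ=0$ and $1\le n''\le q-1$. By (\ref{adm}), $E_h=\beta_0+\gamma-\alpha(l-1)-\theta(q-l)$. This is zero if $l=1$, and at most $\gamma-\alpha-\delta\le-\delta$ if $l\ge2$.
\end{enumerate}
So $E_h\le0$ always. Moreover $E_h\le-\delta$ for every $h\le u$, and for every $h$ counted by $\varrho(\bi)$ or by $\varrho(\bk)$. Therefore
$$
\sum_{h=1}^ME_h\le-\delta\max\big(u,\varrho(\bi),\varrho(\bk)\big)\le-3\eps\big(u+\varrho(\bi)+\varrho(\bk)\big).
$$

\smallskip\noindent{\it Step 3: summation.} If $m'\le m$, then $u=m'\ge\max\bk$ and $2^{\eps u}\kappa\le\sqrt A\,2^{-\eps\max\bk}$. This is summable, as $\bk$ has fewer than $q$ coordinates. If $m'>m$, then $m'=\max\bk$ and $\tau_m\ge2^{-\eps u}$, so that
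$$
2^{\eps u}\kappa\le\tau_{\max\bk}^2\,2^{-\eps\varrho(\bk)}.
$$
By (\ref{count}), the sum of these terms is at most $C\sum_j\tau_j^2\le CA$. This proves (\ref{schur}). \qed

\subsection{Transfer of a multiple integral to the noise}

\begin{prop}\label{transfer}
Assume (\ref{adm}), (\ref{tau}) and (\ref{noise}). Let $n\ge1$, and let $f$ be a bounded symmetric function on $\R^n$ supported in $\{1\le\lev\le R\}$. Put $F=I_n(f)$ and
$$
S(f)=\sup_{p_2,\ldots,p_n}\int_\R|f(p_1,\ldots,p_n)|^2dp_1 .
$$
There is a random variable $F^\sharp$ such that
$$
\E[F^\sharp\mid\mathcal Y]=\E[F\mid\mathcal Y],\qquad\E[F^\sharp\mid\mathcal F_\xi]=0,\qquad\E|F^\sharp|^2\le C\,S(f),
$$
where $C$ may also depend on $n$ and $R$.
\end{prop}
\pf Put $f_0=f$. Define families of symmetric kernels, multilinear in $(\varphi_1,\ldots,\varphi_k)\in\mathcal V^k$, by
$$
f_k=1_{\{\lev>k\}}\,\mathcal C^{\varphi_k}f_{k-1},\qquad g_k=1_{\{\lev\le k\}}\,\mathcal C^{\varphi_k}f_{k-1}\qquad(k\ge1).
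$$
Their orders are at most $n+qk$, and $f_k$ has no component of order zero. Take first all the $\varphi_k$ equal to one $\varphi$. The bound in Lemma \ref{ibp} gives
$$
\E|I(f_k)|^2\le(n+qk)!\,C_\varphi^k\,(k!)^{2q}\,2^{-(1-q\alpha)k^2/2}\|f\|^2\longrightarrow0 .
$$
Iterating the identity in that lemma, we therefore obtain
\begin{equation}\label{series}
\E[Fe^{\ii Z(\varphi)}]=\sum_{k\ge1}\ii^k\,\E\big[I(g_k(\varphi,\ldots,\varphi))e^{\ii Z(\varphi)}\big].
\end{equation}

Next put $\mathsf f_k=\sum_{r_1,\ldots,r_k}|f_k(e_{r_1},\ldots,e_{r_k})|^2$, order by order, and define $\mathsf g_k$ in the same way. The norm $\|\cdot\|_*$ of a family is the sum of the norms of its members. Recall that $|\operatorname{Sym}h|^2\le\operatorname{Sym}|h|^2$ for any kernel $h$, and that each order receives at most $q$ contributions under $\mathcal C^\varphi$. Lemmas \ref{bessel} and \ref{contract} then give, for $k\ge2$,
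$$
\|\mathsf f_k\|_*\le Ck^{2q}2^{-\eps k}\|\mathsf f_{k-1}\|_*,\qquad\|\mathsf g_k\|_*\le Ck^{2q}\|\mathsf f_{k-1}\|_* .
$$
At the first step only the blocks with $1\le i_1\le R$ occur. On such a block $\omega(\cdot,\bz)$ varies by a bounded factor, and $\int_{\Delta_\bi}|f(\bx,\by)|^2\mu^a(d\bx)\le CS(f)$. Hence $\mathcal M_a(|f|^2)\le CS(f)\,\mathcal M_a1_{\{1\le\lev\le R\}}$, and the same two lemmas give $\|\mathsf f_1\|_*+\|\mathsf g_1\|_*\le CS(f)$. With (\ref{low}) we conclude that
\begin{equation}\label{HS}
\sum_{k\ge1}k!\sum_{r_1,\ldots,r_k}\E\big|I(g_k(e_{r_1},\ldots,e_{r_k}))\big|^2
\le S(f)\sum_{k\ge1}C^k(k!)^{2q+1}(n+qk)!\,2^{-\eps k^2/2}\le CS(f).
\end{equation}

Define
$$
F^\sharp=\sum_{k\ge1}\sum_{r_1,\ldots,r_k}I\big(g_k(e_{r_1},\ldots,e_{r_k})\big)\;{:}\,G(e_{r_1})\cdots G(e_{r_k})\,{:}\,.
$$
Conditionally on $\mathcal F_\xi$, this is a chaos expansion in $G$ without constant term. By (\ref{HS}) it converges in $L^2$, with $\E|F^\sharp|^2\le CS(f)$ and $\E[F^\sharp\mid\mathcal F_\xi]=0$. For a finite sum $\varphi=\sum_rt_re_r$,
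$$
\E\big[{:}\,G(e_{r_1})\cdots G(e_{r_k})\,{:}\;e^{\ii G(\varphi)}\big]=\ii^kt_{r_1}\cdots t_{r_k}\,\E e^{\ii G(\varphi)} .
$$
Independence, multilinearity and (\ref{series}) now give $\E[(F-F^\sharp)e^{\ii(Z(\varphi)+G(\varphi))}]=0$ for all $\varphi\in\mathcal V$. These exponentials are total in $L^2(\mathcal Y)$, which completes the proof. \qed

\section{Applications}\label{Appl}

\subsection{Continuous observation}

\begin{theorem}\label{dichotomy}
Let $q\ge2$, $H\in(1/2,1)$, $K\in(0,1)$ and $\sigma>0$. Let $X$ and $K_*$ be given by (\ref{model}) and (\ref{Kstar}).
\begin{enumerate}
\item If $K\ge K_*$, the paths of $Z$ and $B$ on $[0,1]$ are measurable with respect to $X$.
\item If $K<K_*$, every random variable that is measurable with respect to both $X$ and $\mathcal F_\xi$ is almost surely constant. In particular, no nonconstant function of $Z$ is a function of $X$.
\end{enumerate}
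\end{theorem}
\pf The first assertion is Proposition \ref{recover}. Assume that $K<K_*$, that is, $\beta>\beta_*$. There is an admissible pair with $\beta_0<\beta$. Indeed, if $q$ is even or $\alpha<1/4$, take $(\beta_0,\gamma)=(1/2-\alpha,\alpha)$. Otherwise $q\alpha<1$ forces $q=3$, and $\beta_*=(1-\alpha)/3\le\alpha$. Then take $\beta_0$ slightly larger than $\beta_*$, and $\gamma=1-\alpha-2\beta_0\in(0,\beta_*)$.

Choose $\eps\le\beta-\beta_0$ and $\tau_j=2^{-\eps j}$. In the model (\ref{scale}) with any $T\le1$, let $G=sB$, and let $\mathcal V$ be spanned by the $1_{[0,t]}$ with rational $t\le T$. For $|p|>1$ we have $1/w(p)\le C|p|^{q\alpha+\beta-1}=C|p|^{1-2K}$. For $|p|\le1$, (\ref{dual}) gives $|\hat\varphi(p)|\le C\|B(\varphi)\|_2$. So (\ref{noise}) holds, with $A$ depending on $T$.

Let $f$ be bounded and symmetric, with compact support in $\R^n\setminus\{0\}$, and let $F=I_n(f)$. For small $T$, the change of scale (\ref{scale}) moves this support into $\{\lev\ge1\}$, and Proposition \ref{transfer} applies. If $V$ is bounded and measurable with respect to both $X$ and $\mathcal F_\xi$, then
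$$
\E[VF]=\E[VF^\sharp]=0 .
$$
Such variables $F$, with $n\ge1$, are total among the centered elements of $L^2(\mathcal F_\xi)$. Hence $V$ is constant. For unbounded $V$, apply this to $\arctan V$. \qed

\subsection{Estimation from a discrete sample}

\begin{theorem}\label{rates}
Let $q\ge2$ be even, $H\in(1/2,1)$, $0<K\le H$ and $\sigma>0$. Then (\ref{main}) holds as $N\to\infty$, with constants depending only on $q,H,K,\sigma$.
\end{theorem}
\pf If $K<K_*$, Theorem \ref{dichotomy} gives $0<\E|Z_1-\E[Z_1\mid X]|^2\le\mathcal E_N\le\E Z_1^2$. From now on $0\le\beta\le\beta_*=1/2-\alpha$. Put
$$
T_N=N^{1-\beta/\beta_*}\quad\text{if }\beta<\beta_*,\qquad T_N=(\log N)^{1/(2\beta_*)}\quad\text{if }\beta=\beta_* .
$$
The assertion is that $\mathcal E_N\asymp T_N^{1-2H}$. For large $N$, choose an integer $J\ge0$ such that $T=N2^{-J-1}$ lies in $[T_N/2,T_N]$, and put $\Lambda=2^J$. After the change of scale (\ref{scale}), we observe $Y=Z+sB$ on the grid of mesh $1/(2\Lambda)$ in $[0,T]$. The choice of $T_N$ ensures that
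\begin{equation}\label{balance}
s^2\asymp\Lambda^{\beta_*-\beta}\quad\text{if }\beta<\beta_*,\qquad s^2\asymp\sqrt{J+1}\quad\text{if }\beta=\beta_* .
\end{equation}
Let $\mathcal Y$ be the $\sigma$-field of these observations. We must show that
\begin{equation}\label{goal}
\E\big|Z_T-\E[Z_T\mid\mathcal Y]\big|^2\asymp T .
\end{equation}

\smallskip\noindent{\it Upper bound.} Take $U=U_\Lambda$ if $\beta<\beta_*$, and $U=\overline U_J$ if $\beta=\beta_*$. By Proposition \ref{var} and (\ref{balance}), $\|U\|_2$ is bounded uniformly in $N$, and $P_U(x)=x^2+O(x^4)$. Since $q$ is even, $U$ is invariant under $\xi\mapsto-\xi$. The variables $\vartheta_iU$, $0\le i\le T-1$, are $\mathcal Y$-measurable. Lemma \ref{poly} with $m=q$ gives the upper bound in (\ref{goal}).

\smallskip\noindent{\it Verification of (\ref{noise}).} Let $G=sB$, and let $\mathcal V$ be the space of step functions on the grid. Take $(\beta_0,\gamma)=(\beta_*,\alpha)$, and require $\eps\le\beta_*-\beta$ if $\beta<\beta_*$. Put
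$$
\tau_j=2^{-\eps j}+\begin{cases}2^{-\eps|j-J|}&\text{if }\beta<\beta_*,\\ (J+1)^{-1/2}\,2^{-\eps\max(j-J,0)}&\text{if }\beta=\beta_*.\end{cases}
$$
Then (\ref{tau}) holds uniformly in $N$. By (\ref{balance}), $\tau_j\ge cs^{-2}2^{j(\beta_*-\beta)}$ for $j\le J$. Since $\eps-\zeta<1/2$, it follows that
\begin{equation}\label{wj}
1/w_j\le Cs^22^{j(1-2K)}\quad(j\le J),\qquad1/w_j\le Cs^2\Lambda^{1-2K}2^{(j-J)/2}\quad(j>J).
\end{equation}
We split the integral in (\ref{noise}) into three parts.

For $1/T<|p|\le2\pi\Lambda$ we have $1/w(p)\le Cs^2|p|^{1-2K}$. This follows from (\ref{wj}) when $|p|>1$. When $1/T<|p|\le1$, it follows from $w_0\ge1$ and $s^2|p|^{1-2K}\ge\sigma^2\min(T^\beta,T^{2H-1})\ge\sigma^2$.

For $|p|\le1/T$, inequality (\ref{dual}) rescaled to $[0,T]$ gives $|\hat\varphi(p)|^2\le CT^{2-2K}\E B(\varphi)^2$. So this part is at most $CT^{1-2K}\E B(\varphi)^2\le C\E G(\varphi)^2$, because $1-2K\le\beta$.

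For $|p|>2\pi\Lambda$ we use the fact that $p\hat\varphi(p)$ has period $4\pi\Lambda$ when $\varphi\in\mathcal V$. Summing over the periods,
$$
\int_{|p|>2\pi\Lambda}|\hat\varphi|^2\Big(\frac{|p|}\Lambda\Big)^{1/2}dp\le C\int_{|p|\le2\pi\Lambda}|\hat\varphi|^2\Big(\frac{|p|}\Lambda\Big)^2dp\le C\Lambda^{2K-1}\E B(\varphi)^2 .
$$
With (\ref{wj}), this bounds the last part by $C\E G(\varphi)^2$. Thus (\ref{noise}) holds with $A$ independent of $N$.

\smallskip\noindent{\it Lower bound.} Let $f(\bp)=\widehat{1_{[0,T]}}(\Sigma\bp)\,1_{\Delta_1^q}(\bp)$ and $F=I_q(f)$. Plancherel's formula gives $S(f)\le2\pi T$. The image of $1_{\Delta_1^q}\mu^q$ under $\bp\mapsto\Sigma\bp$ has a bounded continuous density, which is positive at $0$ because $q$ is even. Hence
$$
\E[FZ_T]=\E F^2=q!\int|f|^2d\mu^q\asymp T .
$$
By Proposition \ref{transfer}, the variable $F-F^\sharp$ is orthogonal to $L^2(\mathcal Y)$ and has second moment at most $CT$. Moreover $\E[F^\sharp Z_T]=0$. Consequently
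$$
cT\le\E\big[(F-F^\sharp)\big(Z_T-\E[Z_T\mid\mathcal Y]\big)\big]\le C\sqrt T\,\big\|Z_T-\E[Z_T\mid\mathcal Y]\big\|_2 .
$$
This proves (\ref{goal}). \qed

\begin{remark}
For the Rosenblatt process $P_U(x)=x^2$ exactly, so one can take $F=U$ in the proof of Lemma \ref{poly}. The estimator is then a wavelet variation, or an average of wavelet variations over octaves. Explicitly, Proposition \ref{var} applied to $X$ gives
$$
\E|U_{N/2}-Z_1|^2\le CN^{-(4K-2H-1)}\qquad(K_*<K\le H,\ N\text{ even}),
$$
and $\E|\overline U_J-Z_1|^2\le C/\log N$ for $K=K_*$ and $N=2^{J+1}$. By Theorem \ref{rates}, no estimator improves on these by more than a constant factor.
\end{remark}

\begin{remark}
No linear estimator is consistent, whatever $q$ and $K$. Indeed, for $\varphi$ supported in $[0,1]$, inequality (\ref{dual}) gives
$$
\E|Z_1-X(\varphi)|^2=\E Z(1_{[0,1]}-\varphi)^2+\sigma^2\E B(\varphi)^2\ge c\Big(\big|1-\textstyle\int\varphi\big|^2+\big|\int\varphi\big|^2\Big)\ge c/2 .
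$$
In particular, a Gaussian signal with the covariance of $Z$ could never be recovered exactly, since its best estimator would be linear.
\end{remark}

\end{document}
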